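# Trimmed Persistent Homology: Exact Minimax Rates without Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately one can estimate the persistence diagram of a support trimmed by average pairwise distances. Mahato and Dhar (2025) state the rate $(\log n/n)^{1/b}$ for $(a,b)$-standard laws with smooth support, assuming that the trimmed sample can be coupled with an independent one. We show that this coupling typically does not exist, and we replace it by a deterministic condition on the trimming thresholds. For supports in $\mathbb R^p$, $p\ge2$, with boundary of bounded curvature, the minimax rate is then
$$n^{-1/2}+(\log n/n)^{2/(2b-p+1)}$$
in every positive homological dimension. In dimension zero the logarithm disappears. These rates are strictly faster than the earlier one, and the trimmed sample cannot attain them. We also obtain the exact rate under any number of adversarial outliers.

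## 1 Introduction

Persistent homology describes a data cloud by recording the scales at which its components, loops and cavities appear and disappear. A few misplaced observations can destroy this description, since a remote point creates a component and a central point fills a cavity. Trimming removes points of both kinds before the diagram is computed. However, the region to be removed is itself learnt from the data. This raises the question of how well the trimmed diagram can be estimated.

### 1.1 Literature Review and Contribution

Without trimming, Chazal et al. (2015) proved that the diagram of a sample from an $(a,b)$-standard law converges at the rate $(\log n/n)^{1/b}$. Arnal et al. (2024) obtained finer results for Čech diagrams of submanifolds. Vishwanath et al. (2022) and Mahato and Dhar (2026) achieve robustness by modifying the function that generates the filtration.

The closest work is Mahato and Dhar (2025), who discard the observations with the largest and the smallest average distances. Their Theorem 1 states the rate $(\log n/n)^{1/b}$ for the resulting diagram under three assumptions: a smooth support (A1), standardness (A2), and a coupling of the trimmed sample with independent variables (A3).

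In set estimation, it is known that a smooth boundary permits faster rates. The $r$-convex hull, studied by Walther (1997), attains the Hausdorff rate $(\log n/n)^{2/(p+1)}$ (Rodríguez-Casal, 2007). Aamari et al. (2023) give minimax bounds up to logarithms for manifolds with boundary. These results do not involve trimming. Moreover, a lower bound for sets does not imply one for diagrams, because different sets can have the same diagram.

Our contributions are as follows.

1. Trimming a hull of the data gives a strictly faster rate than that of Mahato and Dhar (2025), without (A3). The bound also allows adversarial outliers (Theorem 1).
2. We find the minimax rate, including its logarithmic factor, in every homological dimension (Theorem 2).
3. For $b\ge2$, the original rate holds for the original estimator in any compact metric space, with our threshold condition in place of both (A1) and (A3). That estimator does no better on smooth supports (Theorem 3).
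4. For bounded densities on connected smooth domains, (A3) fails whenever a trimming proportion is positive (Proposition 1). Our condition holds for almost all proportions, provided that the boundary is $C^{p-1}$ when $p\ge4$ (Proposition 2).

### 1.2 Challenges

A retained observation need not belong to the trimmed population support. A covering argument therefore controls only one half of the Hausdorff distance. We control both halves by placing the estimator between two population level sets, which requires no independence after trimming.

The main difficulty lies in the lower bounds. They require Vietoris–Rips homology of solid sets at a fixed scale, possibly in dimensions larger than $p$. In addition, a change of the law moves both the average distance function and its quantiles. We separate these effects. Two heavy balls essentially determine the trimming, and a light configuration with computable homology carries the feature to be estimated.

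### 1.3 Organization

Section 2 collects the background and Section 3 defines the estimators. Section 4 states the main results. Section 5 identifies the admissible trimming proportions, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Metric and Probabilistic Framework

Let $(\mathcal M,d)$ be a compact metric space of diameter at most $R$, and let $P$ be a probability measure on it with support $S$. Open and closed balls are denoted by $B(x,\varepsilon)$ and $\bar B(x,\varepsilon)$, and $d_H$ is the Hausdorff distance. The positive constants $c,C$ may change from line to line. They never depend on the sample size or on the number of outliers.

### 2.2 Persistent Homology and Persistence Diagram

For a nonempty compact set $A$, let $\mathbb{VR}_t(A)$ be the complex of its finite subsets of diameter less than $t$. Homology has coefficients in $\mathbb Z_2$. As in Mahato and Dhar (2025), the diagram $\mathrm{Dgm}_k(A)$ is drawn in the parameter $t/2$. Allowing diameter equal to $t$ gives the same diagram. With $W_\infty$ the bottleneck distance, write
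$$W_k(A,A')=W_\infty\big(\mathrm{Dgm}_k(A),\mathrm{Dgm}_k(A')\big).$$
These persistence modules are q-tame, and
$$W_k(A,A')\le d_H(A,A') \tag{2.1}$$
(Chazal et al., 2014). For q-tame modules the bottleneck and interleaving distances coincide (Chazal et al., 2016). An interleaving factors the maps of one module through the other, which gives the following.

**Rank criterion.** Let $0<t_1<t_2$. Suppose that for all $t_1<t<t'<t_2$, the rank of $H_k(\mathbb{VR}_t(A))\to H_k(\mathbb{VR}_{t'}(A))$ exceeds $\dim H_k(\mathbb{VR}_{(t_1+t_2)/2}(A'))$. Then $W_k(A,A')\ge(t_2-t_1)/4$.

### 2.3 A Testing Bound

We use Le Cam's method in the following form (see Tsybakov, 2009, Chapter 2). Suppose that the target under $P_0$ is at distance at least $\omega$ from the targets under $P_1,\dots,P_M$. Suppose also that the law of the data under $P_0$ is within total variation distance $1/2$ of the average of its laws under $P_1,\dots,P_M$. Then every estimator has risk at least $\omega/8$ under one of these measures. A $\chi^2$-divergence of at most $1$ suffices for the second condition.

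## 3 Methodology

### 3.1 Sampling Model

Let $X_1,\dots,X_n$ be independent with law $P$. We observe $Y_1,\dots,Y_n\in\mathcal M$, where $Y_l\ne X_l$ for at most $m$ indices. The alterations may depend on the whole sample, on $P$, and on additional randomness. Throughout, $n\ge2$ and $0\le m\le n$. The theorem of Mahato and Dhar (2025) concerns $m=0$.

### 3.2 Asymmetric Trimming based on Average Pairwise Distances

Define the $1$-Lipschitz functions
$$D(x)=\int d(x,y)\,dP(y),\qquad \hat D(x)=\frac1n\sum_{l=1}^n d(x,Y_l).$$
Let $F$ and $Q$ be the distribution and quantile functions of $D(X_1)$. Fix $\alpha_1,\alpha_2\in[0,1/2)$ and put
$$u_1=1-\alpha_1,\quad u_2=\alpha_2,\quad n_1=n-\lfloor\alpha_1n\rfloor,\quad n_2=\lfloor\alpha_2n\rfloor+1.$$

Call $i\in\{1,2\}$ *active* if $\alpha_i>0$. For active $i$, let $q_i=Q(u_i)$, and let $\hat q_i$ be the $n_i$-th smallest of the numbers $\hat D(Y_l)$. For inactive indices put $q_1=\hat q_1=+\infty$ and $q_2=\hat q_2=-\infty$, respectively. Let $\iota=1$ if some index is active, and $\iota=0$ otherwise.

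For $s\in\mathbb R$, set
$$T_s=\{x\in S:\ q_2-s\le D(x)\le q_1+s\}.$$
The target is $\mathrm{Dgm}_k(T)$, where $T=T(P)$ is the support of $P(\cdot\mid T_0)$. The estimator of Mahato and Dhar is the diagram of the trimmed sample
$$\mathbb X_n^{\alpha_1,\alpha_2}=\{Y_l:\ \hat q_2\le\hat D(Y_l)\le\hat q_1\}.$$
They divide by $n-1$ instead of $n$, which selects the same points.

### 3.3 Filtration Construction from the Trimmed Hull

For data in $\mathbb R^p$ and a radius $r>0$, let
$$\hat S=\mathbb R^p\setminus\bigcup\big\{B(z,r):\ \#\{l:Y_l\in B(z,r)\}\le m\big\}.$$
When $m=0$ this is the $r$-convex hull. For general $m$ it is a higher-order hull of the kind considered by Krasnoshchekov and Polishchuk (2014). Our estimator is $\mathrm{Dgm}_k(\hat T)$, where
$$\hat T=\{x\in\hat S:\ \hat q_2\le\hat D(x)\le\hat q_1\}.$$
If this set is empty, we replace it by $\{Y_1\}$. The construction does not use $a$ or $b$. By (2.1), any finite $n^{-1}$-dense subset of $\hat T$ achieves the same rates.

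## 4 Large Sample Properties

### 4.1 Assumptions

**(B1) Geometric regularity.** The space $\mathcal M$ is a closed ball of $\mathbb R^p$, $p\ge2$. The support $S$ has $C^2$ boundary and is a union of closed balls of radius $r$. Its complement in $\mathbb R^p$ is a union of open balls of radius $r$.

**(B2) Standardness.** For all $x\in S$ and $\varepsilon>0$, we have $P(B(x,\varepsilon))\ge\min(1,a\varepsilon^b)$.

**Remark 1.** A compact $C^2$ hypersurface has a tubular neighbourhood. Hence every Euclidean domain satisfying (A1) satisfies (B1) for some $r$, and (B1) makes its curvature bound quantitative. Condition (B2) is (A2) after a decrease of $a$. Together, (B1) and (B2) force $b\ge p$.

**(B3) Regular thresholds.** There are $L,s_0>0$ such that:

- (i) for $0<s\le s_0$, every point of $T_s$ is within distance $Ls$ of $T_{-s}$;
- (ii) for each active $i$ and all $u\in(0,1)$, we have $|Q(u)-Q(u_i)|\le L|u-u_i|$.

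**Remark 2.** Conditions like (i) are familiar in level set estimation (Cuevas et al., 2006). Condition (B3) is void without trimming. It also gives $T=T_0$, because $T_{-s}\subset T\subset T_0$ for $s>0$ and $T$ is closed.

### 4.2 Main Results

Put $\beta=b-(p-1)/2$, so that $1/\beta=2/(2b-p+1)$.

**Theorem 1.** *Under (B1)–(B3),*
$$\mathbb E\Big[\sup_{k\ge0}W_k(\hat T,T)\Big]\le C\left[\frac{\iota}{\sqrt n}+\Big(\frac{m+\log n}{n}\Big)^{1/\beta}\right],$$
*where $C$ depends only on $p,a,b,r,R,L,s_0,\alpha_1,\alpha_2$.*

Let $\mathscr C(K)$ be the class of laws on $\mathcal M=\bar B(0,K/2)$ that have a density bounded by $K$ and satisfy (B1)–(B3) with $L=K$ and $a=r=s_0=1/K$. These classes increase with $K$.

**Theorem 2.** *Fix $p\ge2$, $b\ge p$, $k\ge0$ and $\alpha_1,\alpha_2\in[0,1/2)$. For every sufficiently large $K$, uniformly in $n$ and $m$,*
$$\inf_{\widehat{\mathrm{Dgm}}}\ \sup\ \mathbb E\,W_\infty\big(\widehat{\mathrm{Dgm}},\mathrm{Dgm}_k(T)\big)\ \asymp\ \frac{\iota}{\sqrt n}+
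\begin{cases}\big(\frac{m+\log n}{n}\big)^{1/\beta},&k\ge1,\\[4pt] \big(\frac{m+1}{n}\big)^{1/\beta},&k=0.\end{cases}$$
*The infimum is over all estimators. The supremum is over $P\in\mathscr C(K)$ and all ways of altering at most $m$ observations.*

**Remark 3.** For $m=0$, this rate improves on $(\log n/n)^{1/b}$ by a power of $n$ whenever $b>2$, and by at least a factor $\sqrt{\log n}$ when $b=2$. For $b=p$, $k\ge1$ and $\iota=1$, the comparison is as follows.

| Ambient dimension | Earlier rate | Minimax rate |
|---|---|---|
| $p=2$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| $p=3$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/2}$ |
| $p\ge4$ | $(\log n/n)^{1/p}$ | $(\log n/n)^{2/(p+1)}$ |

The next theorem treats the original estimator.

**Theorem 3.** *Let $m=0$ and $k\ge0$.*

*(a) In any compact metric space, (B2) and (B3) imply*
$$\mathbb E\,W_k(\mathbb X_n^{\alpha_1,\alpha_2},T)\le C\big[(\log n/n)^{1/b}+\iota n^{-1/2}\big],$$
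*where $C$ depends only on $a,b,R,L,s_0,\alpha_1,\alpha_2$.*

*(b) In the setting of Theorem 2, there is a fixed $P\in\mathscr C(K)$ for which this expectation is at least $c(\log n/n)^{1/b}$ for all large $n$.*

**Remark 4.** The second term in (a) matters only when $b<2$, and it cannot be omitted in general. Take symmetric laws on $[-1,1]$ under which $|X_1|$ has density $1+\theta(2t-1)$, $0\le\theta\le1/2$. They satisfy (B2) with $b=1$, and (B3), uniformly in $\theta$. If $\alpha_2>0$, the only finite point of $\mathrm{Dgm}_0(T)$ is $(0,t_\theta)$, where $t_\theta-\theta t_\theta(1-t_\theta)=\alpha_2$. Comparing $\theta=0$ with $\theta=c/\sqrt n$ shows that no estimator beats $n^{-1/2}$.

Assumption (A3) requires independent variables that agree with the trimmed sample outside an event of probability $O(\log n/n)$. The next result explains why we dispense with it.

**Proposition 1.** *Let $m=0$, and let $P$ have a bounded density and compact support in $\mathbb R^p$, $p\ge2$. Suppose that $\{D=q_i\}$ meets the interior of $S$ for some active $i$. Then there is $c>0$ such that, for all large $n$, every collection of independent random points differs from $\mathbb X_n^{\alpha_1,\alpha_2}$ with probability at least $c$, under any coupling.*

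Under (B1), the hypothesis on the level set holds for every $\alpha_i>0$ if $S$ is connected. In general it excludes only finitely many values of $\alpha_i$, since $S$ has finitely many components.

**Sketch of the proofs.** The function $D$ and its quantiles are estimated with error $n^{-1/2}+m/n$. A boundary region of depth $h$ and width $\sqrt h$ has mass at least $ch^\beta$, which determines the error of the hull. Condition (B3) allows these two errors to be added. In dimension zero, only finitely many points of $T$ need to be approximated accurately, so no logarithm arises.

For the lower bounds, we place small clusters near the vertices of a regular polygon. Their complex is an iterated suspension of the complex of two opposite clusters. Moving a threshold changes the gap between these two clusters, which gives $n^{-1/2}$. Attaching many bumps of height $h$ to one of them creates many bars of length $h$. Deciding whether one bump is missing gives the remaining terms.

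#### 4.2.1 One-sided Trimming

For convex supports, no threshold condition has to be assumed.

**Corollary 1.1.** *Let $\alpha_2=0$ and $\alpha_1\in(0,1/2)$. Uniformly over laws satisfying (B1) whose support is convex and whose density on it lies in $[1/K,K]$,*
$$\mathbb E\Big[\sup_kW_k(\hat T,T)\Big]\le C\left[n^{-1/2}+\Big(\frac{m+\log n}{n}\Big)^{2/(p+1)}\right].$$

## 5 Choice of Trimming Proportions

For general supports, (B3) holds at almost all proportions.

**Proposition 2.** *Let $P$ have a bounded density and satisfy (B1). If $p\ge4$, assume also that $\partial S$ is $C^{p-1}$. There is a Lebesgue null set $\mathcal N\subset(0,1/2)$ such that (B3) holds, for some $L$ and $s_0$, whenever $\alpha_1,\alpha_2\notin\mathcal N$.*

Thus, for a bounded density in $\mathbb R^2$ or $\mathbb R^3$, assumptions (A1) and (A2) alone give the rate of Theorem 1 for almost all trimming proportions.

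**Remark 5.** Without a threshold condition, even uniform consistency is impossible. Let $\alpha_1>0$, and spread masses $1-\alpha_1-\theta$ and $\alpha_1+\theta$ uniformly on two distant unit balls, with $|\theta|$ small. Every value of $D$ on the lighter ball exceeds every value on the heavier one. Hence $T$ lies in one ball when $\theta<0$ and meets both when $\theta>0$. The two zero-dimensional diagrams stay a fixed distance apart, while for each $n$ the sample laws merge as $\theta\to0$.

## 6 Concluding Remarks

The optimal error of a trimmed diagram has two sources: locating the trimming thresholds and locating the boundary of the support. Without outliers and with $b=p$, the first dominates in the plane and the second dominates for $p\ge4$.

The estimator requires a lower bound on the rolling radius and an upper bound on the number of outliers. We have not studied their selection from the data. The constants also deteriorate near exceptional trimming proportions, as Remark 5 shows they must.

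## Appendix

### A.1 Proofs of Theorem 1 and Theorem 3(a)

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $\delta=0$ if $\iota=0$, and otherwise
$$\delta=\sup_S|\hat D-D|+\max_{i\text{ active}}|\hat q_i-q_i|.$$

**Lemma 1.** *Under (B2) and (B3)(ii), $\|\delta\|_2\le C\iota(n^{-1/2}+m/n)$.*

*Proof.* Let $D_n(x)=n^{-1}\sum_l d(x,X_l)$. Since $|d(x,X_l)-d(y,X_l)|\le d(x,y)$, Hoeffding's inequality shows that $\sqrt n(D_n-D)$ has sub-Gaussian increments with respect to $d$. By (B2), the set $S$ has an $\varepsilon$-net of at most $\max\{1,2^b/(a\varepsilon^b)\}$ points. The entropy integral is therefore finite, and Dudley's inequality (Vershynin, 2018, Section 8.1) gives
$$\big\|\sup_S|D_n-D|\big\|_2\le Cn^{-1/2}. \tag{A.1}$$
Also $|\hat D-D_n|\le Rm/n$. Hence $\Delta=\sup_S|\hat D-D|$ satisfies the required bound.

Let $i$ be active. If $m\ge\alpha_in$, it suffices to use $|\hat q_i-q_i|\le R$. Otherwise $1\le n_i-m\le n_i+m\le n$. Write $D(X_l)=Q(U_l)$ with independent uniform variables $U_l$. Altering $m$ values shifts ranks by at most $m$, so
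$$Q(U_{(n_i-m)})-\Delta\le\hat q_i\le Q(U_{(n_i+m)})+\Delta.$$
The order statistic $U_{(j)}$ has mean $j/(n+1)$ and variance at most $1/n$, and $|n_i-nu_i|\le1$. Now apply (B3)(ii). $\square$

For a closed set $A\subset S$, let
$$A^*=A\cap\{\hat q_2\le\hat D\le\hat q_1\},\qquad \varepsilon(A)=\min\{R,\ \sup_{x\in S}d(x,A)\}.$$
For $x\in T$ and $0<t\le s_0/2$, use (B3)(i) to fix a nonrandom point $x_t\in T_{-2t}$ with $d(x,x_t)\le2Lt$.

**Lemma 2.** *Suppose that $\delta\le t\le s_0/2$. Every point of $A^*$ is within $Lt$ of $T$. If $d(x_t,A)\le t$, then $d(x,A^*)\le(2L+1)t$.*

*Proof.* We have $A\cap T_{-t}\subset A^*\subset T_t$. The second inclusion and (B3)(i) give the first claim. A point of $A$ within $t$ of $x_t$ belongs to $T_{-t}$, because $D$ is $1$-Lipschitz. This gives the second claim. $\square$

Apply the lemma when $\delta+\varepsilon(A)\le s_0/2$, and use the bound $R$ otherwise. With an empty $A^*$ replaced by a point, we get
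$$d_H(A^*,T)\le C\big(\delta+\varepsilon(A)\big). \tag{A.2}$$

For $A=\{X_1,\dots,X_n\}$, a union bound over an $h$-net gives $\Pr(\varepsilon(A)>2h)\le Ch^{-b}e^{-cnh^b}$ for $h\le R$. Hence $\mathbb E\,\varepsilon(A)\le C(\log n/n)^{1/b}$, as in Chazal et al. (2015). Together with (2.1), (A.2) and Lemma 1, this proves Theorem 3(a).

The next lemma is a pointwise form of the bound of Rodríguez-Casal (2007), extended to $b\ge p$ and to outliers.

**Lemma 3.** *Under (B1) and (B2), $\hat S\subset S$. For $x\in S$ and $0<h\le r$,*
$$\Pr\big(d(x,\hat S)>h\big)\le C4^me^{-cnh^\beta}.$$

*Proof.* A point outside $S$ lies in an open $r$-ball disjoint from $S$. This ball contains at most $m$ observations, so $\hat S\subset S$.

Let $x\in\bar B(o,r)\subset S$, and put $y=o+(1-h/r)(x-o)$. Then $|x-y|\le h$ and $|y-o|\le r-h$. Choose coordinates in which $y-o$ is parallel to the last axis, and let
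$$\Lambda=\mathrm{diag}(\sqrt{rh},\dots,\sqrt{rh},h).$$
For $|v|\le1/2$,
$$|y+\Lambda v-o|^2\le rh/4+(r-h/2)^2\le r^2.$$
Fix a finite $1/2$-net $\{w_j\}$ of the unit sphere. The ellipsoids $E_j=y+\Lambda B(w_j/4,1/8)$ then lie in $S$. Each contains at least $c(r/h)^{(p-1)/2}$ disjoint balls of radius $h/16$. Hence $P(E_j)\ge ch^\beta$.

We claim that every open $r$-ball containing $y$ contains some $E_j$. For a suitable unit vector $u$, such a ball contains
$$B(y+ru/2,r/2)=\{y+z:\ |z|^2<r\langle z,u\rangle\}.$$
Put $w=\Lambda u/|\Lambda u|$, and note that $|\Lambda u|\ge h$. If $v\in B(w/4,1/4)$, then $|v|^2<\langle v,w\rangle$, and so
$$|\Lambda v|^2\le rh|v|^2<r|\Lambda u|\langle v,w\rangle=r\langle\Lambda v,u\rangle.$$
Choosing $j$ with $|w_j-w|\le1/2$ proves the claim.

Consequently $y\in\hat S$ whenever every $E_j$ contains more than $2m$ of the $X_l$. For a binomial variable $N$ with parameters $(n,\pi)$, we have $\Pr(N\le2m)\le4^m\,\mathbb E2^{-N}\le4^me^{-n\pi/2}$. A union bound over $j$ finishes the proof. $\square$

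Apply Lemma 3 on an $h$-net of $S$. This gives $\Pr(\varepsilon(\hat S)>2h)\le Ch^{-p}4^me^{-cnh^\beta}$ for $h\le r$. Since $\varepsilon(\hat S)\le C\min\{\varepsilon(\hat S),2r\}$, integration yields
$$\|\varepsilon(\hat S)\|_2\le C\big((m+\log n)/n\big)^{1/\beta}. \tag{A.3}$$
Finally, $m/n\le(m/n)^{1/\beta}$ because $\beta>1$. Theorem 1 follows from (2.1), (A.2), (A.3) and Lemma 1. $\square$

### A.2 Regularity of the Thresholds

**Lemma 4.** *Let $P$ have a bounded density and compact support in $\mathbb R^p$, $p\ge2$. Then $D$ is strictly convex and $C^p$, with*
$$\|\nabla^2D(x)\|\le\int|x-y|^{-1}dP(y).$$
*Moreover, $F$ is continuous, and it is locally Lipschitz on $(\min D,\infty)$.*

*Proof.* The derivatives of $|x|$ of order $j\le p$ are $O(|x|^{1-j})$. They are locally integrable and agree with the distributional derivatives. Their convolutions with a bounded, compactly supported density are continuous. This gives the smoothness and the Hessian bound.

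The function $|x-y|$ is strictly convex along every line that misses $y$, and lines are $P$-null. Thus $D$ is strictly convex, and $F(\min D)=0$.

For $t'>t>\min D$, convexity places $\{D\le t'\}$ inside the dilation of $\{D\le t\}$ about the minimizer with ratio $(t'-\min D)/(t-\min D)$. Comparing volumes proves the assertions about $F$. $\square$

In particular, $q_2<q_1$. For active $i$, we have $F(q_i)=u_i$ and $\nabla D\ne0$ on $\{D=q_i\}$. Call $q_i$ *transversal* to a compact $C^2$ domain $\Omega$ if it is a regular value of $D|_{\partial\Omega}$.

**Lemma 5.** *Let $P$ be as in Lemma 4, with active thresholds transversal to a compact $C^2$ domain $\Omega\supset S$.*

*(a) If $\Omega=S$, then (B3)(i) holds.*

*(b) Suppose that, for each active $i$, the density is bounded away from zero on a ball $V_i$ centred on $\{D=q_i\}$. Fix a neighbourhood $N$ of the active level sets. Consider laws $P'$ on a fixed ball such that $P'\ge P/2$ on each $V_i$ and $\mathrm{Supp}(P')\cap N=\Omega\cap N$. All such laws sufficiently close to $P$ in total variation satisfy (B3) with common constants. As $P'\to P$, their average distance functions converge uniformly on that ball to $D$, and their thresholds converge to those of $P$.*

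*Proof.* At each $x\in\Omega\cap\{D=q_i\}$ there is a unit vector $v$ with $(-1)^i\partial_vD(x)>0$. If $x\in\partial\Omega$, transversality allows us to take $v$ pointing strictly inward. By compactness there is $\kappa>0$ such that every $y\in\Omega$ with $|D(y)-q_i|\le\kappa$ has a unit vector $v$ satisfying
$$y+tv\in\Omega,\qquad(-1)^i\big(D(y+tv)-D(y)\big)\ge\kappa t\qquad(0\le t\le\kappa). \tag{A.4}$$
In case (a), let $y\in T_s\setminus T_{-s}$ with $s$ small. Then $|D(y)-q_i|\le s$ for some active $i$. Since $q_2<q_1$, the point $y+(2s/\kappa)v$ lies in $T_{-s}$. This proves (a).

For (b), mark the objects associated with $P'$ by primes. Both the supremum norm and the Lipschitz constant of $D'-D$ are at most a constant times the total variation distance.

Choose a thin cylinder in $V_i$ parallel to the gradient of $D$ at its centre. For $P'$ close to $P$, we have $D'<q_i-c$ on one end and $D'>q_i+c$ on the other. As $D'$ is $1$-Lipschitz, each segment along the cylinder spends length at least $t'-t$ in $\{t<D'\le t'\}$, for $q_i-c\le t<t'\le q_i+c$. By Fubini's theorem, in this range,
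$$F'(t')-F'(t)\ge c'(t'-t),$$
with $c'$ independent of $P'$. Together with the weak convergence of $F'$ to $F$, this gives $q_i'\to q_i$. It also gives (B3)(ii) for $u$ near $u_i$. Boundedness of $Q'$ covers the other values of $u$.

Finally, decrease $\kappa$ so that the sets $\{|D-q_i|\le2\kappa\}$ lie in $N$. For $P'$ close to $P$, (A.4) holds for $D'$, $q_i'$ and $\mathrm{Supp}(P')$ with $\kappa/2$ in place of $\kappa$. The argument for (a) then gives (B3)(i). $\square$

**Proof of Proposition 2.** Sard's theorem (Sard, 1942) states that the critical values of a $C^j$ real function on a $j$-dimensional manifold, $j\ge1$, form a null set. By Lemma 4 it applies to $D|_{\partial S}$, and the image of its critical values under $F$ is also null. Since $F(Q(u))=u$, the level $Q(u)$ is transversal to $S$ for almost every $u$. Lemma 5(a) gives (B3)(i).

The bounded monotone function $Q$ is differentiable almost everywhere. Differentiability at $u_i$ gives (B3)(ii). $\square$

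**Proof of Corollary 1.1.** Condition (B2) holds with $b=p$, so it remains to verify (B3) uniformly. For a unit vector $v$ and $x\in\mathcal M$,
$$\partial_v^2D(x)=\int|x-y|^{-3}\,d(y,x+\mathbb Rv)^2\,dP(y)\ge c,$$
because a sufficiently thin tube around a line has mass at most $1/2$. If $x_*$ minimizes $D$ on $S$, then $D(x)-D(x_*)\ge c|x-x_*|^2$ on $S$. Since $F(q_1)>1/2$ and the density is bounded, $q_1-D(x_*)\ge c$. Moving points towards $x_*$ and using convexity proves (B3)(i).

Let $V(t)=\mathrm{vol}(S\cap\{D\le t\})$. By the Brunn–Minkowski inequality, $V^{1/p}$ is concave on $[D(x_*),R]$. Where $1/4\le F(t)\le1-\alpha_1/2$, we have $V(t)\ge1/(4K)$ and $V(R)-V(t)\ge\alpha_1/(2K)$. Concavity bounds the slopes of $V^{1/p}$ from below on this range, and hence also those of $V$ and $F$. This proves (B3)(ii). $\square$

### A.3 The Upper Bound in Theorem 2

For $k\ge1$, use Theorem 1. Let $k=0$ and $P\in\mathscr C(K)$. We first show that the components of $T$ are more than $\sigma$ apart, for a constant $\sigma>0$ depending only on the class.

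Take $\sigma\le\min(r,s_0)$ and $x\in T$. Choose a point of $T_{-\sigma}$ within $L\sigma$ of $x$, and a ball $\bar B(w,\sigma/4)\subset S$ containing that point. Then $w\in T_{-3\sigma/4}$. Let $y\in T$ with $|y-x|\le\sigma$, so that $|y-w|\le(L+2)\sigma$. Put $y_\tau=(1-\tau)y+\tau w$ for $0\le\tau\le1$.

The Hessian of $D$ is uniformly bounded by Lemma 4. Thus, for small $\sigma$,
$$|D(y_\tau)-(1-\tau)D(y)-\tau D(w)|\le C\tau|y-w|^2\le3\tau\sigma/4,$$
which gives $q_2\le D(y_\tau)\le q_1$. If $B(z,r)$ is disjoint from $S$, then $|y-z|\ge r$ and $|w-z|\ge r+\sigma/4$. Hence, for small $\sigma$,
$$|y_\tau-z|^2\ge r^2+\tau\big(r\sigma/2-|y-w|^2\big)\ge r^2.$$
By (B1), $y_\tau\in S$. So every such $y$ is joined to $w$ inside $T$, which proves the separation.

In particular, $T$ has a bounded number of components. For each pair of components choose a closest pair of points. Let $\Gamma$ be the resulting nonrandom set, which has bounded cardinality.

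Our estimator is $\mathrm{Dgm}_0(\hat T)$ with all bars ending at a scale $t\le\sigma/2$ deleted. Consider the event $\delta+\varepsilon(\hat S)\le c$, where $c$ is so small that $\hat S^*\ne\emptyset$ and $d_H(\hat T,T)\le\sigma/8$. On this event, $\hat T$ has one cluster near each component of $T$. Each cluster is connected at all scales above $\sigma/4$, and distinct clusters are at least $3\sigma/4$ apart.

The remaining diagram is therefore that of the complete graph on the clusters, weighted by their mutual distances. The diagram of $T$ has the same description in terms of its components. Corresponding weights differ by at most
$$2\sup_{y\in\hat T}d(y,T)+2\sum_{x\in\Gamma}d(x,\hat T),$$
and this quantity bounds the bottleneck error.

The first term is at most $2L\delta$ by Lemma 2. For $x\in\Gamma$ and $t\le\min(r,s_0/2)$, Lemmas 2 and 3 give
$$\Pr\big(d(x,\hat T)>(2L+1)t\big)\le\Pr(\delta>t)+C4^me^{-cnt^\beta}.$$
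Integration yields $\mathbb E\,d(x,\hat T)\le C\big[\mathbb E\delta+((m+1)/n)^{1/\beta}\big]$.

By Lemma 1, (A.3) and Markov's inequality, the complementary event has probability at most
$$C\big[\iota/n+((m+\log n)/n)^{2/\beta}\big]\le C((m+1)/n)^{1/\beta}.$$
The error is always at most $R$, so the upper bound follows. $\square$

### A.4 The Lower Bounds in Theorem 2

We first construct a perturbation that moves a threshold more than it moves $D$.

**Lemma 6.** *Let $P$ be as in Lemma 4. Let $i$ be active, write $q=q_i$ and $u=u_i$, and suppose that $\{D=q\}$ meets the interior of $S$. There are $\lambda>0$ and a bounded function $g$ with $\int g\,dP=0$ such that, for small $\theta\ne0$, the law $P_\theta=(1+\theta g)P$ satisfies*
$$\sup|D_\theta-D|\le\lambda|\theta|,\qquad |P_\theta(D\le t)-(u-\theta)|\le|\theta|/2\quad\text{if }|t-q|\le4\lambda|\theta|. \tag{A.5}$$
*Its $i$-th threshold $q_\theta$ satisfies $(q_\theta-q)/\theta\ge3\lambda$.*

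*Proof.* Let $H$ be a Lipschitz constant of $F$ near $q$, and put $\lambda=1/(8H)$. Since $\nabla D\ne0$ on the level set, $S$ contains closed balls $U_-\subset\{D<q\}$ and $U_+\subset\{D>q\}$ whose union has diameter at most $\lambda$. Set
$$P_\theta=P+\theta\big(P(\cdot\mid U_+)-P(\cdot\mid U_-)\big).$$
The first bound follows from the triangle inequality. For $t$ near $q$ we have $P_\theta(D\le t)=F(t)-\theta$, which gives the second.

For $\theta>0$, these bounds imply $P_\theta(D_\theta\le q+3\lambda\theta)<u$. For $\theta<0$, they imply $P_\theta(D_\theta\le q+3\lambda\theta)>u$. The last assertion follows. $\square$

**Step 1: The heavy balls.** Let $\mu$ be uniform on $O_+\cup O_-$, where $O_\pm=\bar B(\pm\ell e_1,1/2)$ and $\ell$ is large. In this step $D$ and $Q$ refer to $\mu$. Define $\phi(|x|)=\mathbb E|x-V|$, with $V$ uniform on $\bar B(0,1/2)$. Then
$$D(x)=\tfrac12\phi(|x-\ell e_1|)+\tfrac12\phi(|x+\ell e_1|).$$
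For $t>0$ we have $\phi'(t)>0$ and $t<\phi(t)\le t+1/(8t)$. Also $\phi'(t)\to1$ as $t\to\infty$.

On $\partial O_+$ the first term of $D$ is constant. Hence the only critical points of $D|_{\partial O_+}$ are the two poles on the first axis. The only critical point of $D$ in $\mathbb R^p$ is the origin, so these poles give the minimum and maximum of $D$ on $O_+$. It follows that every level $Q(u)$, $0<u<1$, is transversal to $O_+\cup O_-$ and meets its interior.

As $\ell\to\infty$, uniformly for $|y|\le1/2$,
$$D(\ell e_1+y)-\ell\to\tfrac12\big(\phi(|y|)+y_1\big).$$
The limit is positive and strictly convex. Its value at $V$ has an atomless law whose support is an interval. Thus $Q(u)-\ell\to\gamma(u)$, where $\gamma$ is positive and strictly increasing.

Since $D(te_2)=\phi(\sqrt{\ell^2+t^2})$, the level $Q(u)$ contains a point $z_u=te_2$ with $t\sim\sqrt{2\gamma(u)\ell}$. There, $\nabla D$ is a positive multiple of $e_2$, of length of order $\ell^{-1/2}$. By Lemma 4, the Hessian is $O(1/\ell)$ on $\bar B(z_u,3)$. Therefore, for fixed $u$,
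$$|\nabla D(z_u)|\to0,\qquad\frac{D(z_u+y)-Q(u)}{|\nabla D(z_u)|}\to y_2\quad\text{in }C^1(\bar B(0,3)). \tag{A.6}$$
In particular, for fixed $u'\ne u$ and large $\ell$, the level $Q(u')$ misses $\bar B(z_u,3)$.

**Step 2: The probe.** Joins of opposite clusters are a standard source of Rips homology; see Goff (2011), who also studies two-cluster complexes of the kind used in Step 4.

Given $j\ge0$, take vectors $\pm v_0,\dots,\pm v_j$ in the $(e_1,e_2)$-plane, with $2j+2$ equally spaced directions. Let $|v_0|=1$, and let the other lengths be slightly larger than $1$. Take $v_0$ close to, but different from, $e_2$. We can arrange that all non-opposite pairs are at distance less than $2$, and that $v_0$ has strictly the largest second coordinate.

Fix a small $\rho>0$. A *probe* is a union $A$ of nonempty compact sets $A_l^\pm\subset\bar B(\pm v_l,\rho)$, $0\le l\le j$. Let $|t-2|\le3\rho$. In $\mathbb{VR}_t(A)$, points of the same piece or of non-opposite pieces are all adjacent. For $l\ge1$, no edge joins $A_l^+$ to $A_l^-$.

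Thus $\mathbb{VR}_t(A)$ is the join of $\mathbb{VR}_t(A_0^+\cup A_0^-)$ with $j$ complexes, each consisting of two disjoint full simplices. Consequently, naturally in $t$,
$$\tilde H_{*+j}(\mathbb{VR}_t(A))\cong\tilde H_*(\mathbb{VR}_t(A_0^+\cup A_0^-)). \tag{A.7}$$

In the next two steps, $T$ consists of a probe and nonempty parts of $O_+$ and $O_-$. At these scales the latter span two isolated full simplices. They contribute equally under all hypotheses and can be ignored in the rank criterion.

**Step 3: The threshold term.** Suppose that index $1$ is active. If only index $2$ is active, use $z_{u_2}$, reflect the probe in the second coordinate, and take $\theta<0$ below.

Let $j=k$, and let all pieces of the probe be full balls of radius $\rho$. Choose $\zeta\in(\langle v_0,e_2\rangle,1)$. The hyperplane through $v_0-\rho\zeta e_2$ orthogonal to $e_2$ cuts $\partial A_0^+$ transversally. The point $w=(1-\rho)v_0$ of $A_0^+$ nearest to $A_0^-$ lies strictly above it. For small $\rho$, all the other balls lie strictly below it.

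Translate the probe so that $v_0-\rho\zeta e_2$ moves to $z_{u_1}$, and keep the same notation. By (A.6), we can fix $\ell$ so large that these three properties hold for the level set $\{D=q_1\}$ of $\mu$, and $D>q_2$ on the probe.

Let $P=(1-\eta)\mu+\eta\,\mathrm{Unif}(A)$ with a small fixed $\eta$, and let $P_\theta$ be given by Lemma 6. Apply Lemma 5(b) to $\mu$ with $\Omega=O_+\cup O_-\cup A$. For small $|\theta|$, all the $P_\theta$ belong to one class $\mathscr C(K)$. Each retains a nonempty part of $A_0^+$ that excludes $w$, and retains the other pieces entirely. The lower threshold removes nothing from the probe.

Put $f=d(\cdot,A_0^-)$, and let $f_\theta$ be its minimum on $T(P_\theta)\cap A_0^+$. Then $f_0>f(w)$, since $w$ is the unique minimizer on $A_0^+$. For $\theta>0$, move a point attaining $f_0$ towards $w$ by the fraction $\lambda\theta/\rho$. It moves by at most $2\lambda\theta$, so Lemma 6 shows that the new point is retained under $P_\theta$. By convexity of $f$,
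$$f_\theta\le f_0-\frac{\lambda\theta}{\rho}\big(f_0-f(w)\big)=f_0-c\theta.$$

For $f_\theta<t<f_0$, the two clusters are disconnected under $P$ and connected under $P_\theta$. By (A.7) and the rank criterion, $W_k(T(P),T(P_\theta))\ge c\theta$. The $\chi^2$-divergence between the sample laws is $(1+\theta^2\int g^2dP)^n-1$. Taking $\theta=c'/\sqrt n$ gives the lower bound $cn^{-1/2}$, without altering any observation.

**Step 4: Bumps on the boundary.** Now let $j=\max(k-1,0)$. We describe a probe at the origin and translate it by $z_{1/2}$. Fix $\ell$ so large that $q_2<D<q_1$ on $\bar B(z_{1/2},3)$ under $\mu$. For $l\ge1$, the pieces $A_l^\pm$ are full balls.

Put $\xi(x)=1-\langle x,v_0\rangle$. Choose a smooth convex body $E\subset B(v_0,\rho/2)\cap\{\xi\le0\}$ whose boundary contains a $(p-1)$-dimensional disc of $\{\xi=0\}$ centred at $v_0$. Let $A_0^-=-E$.

For small $h$, choose $7\sqrt h$-separated points $o_1,\dots,o_M$ in the concentric disc of half the radius. Take $M=1$ if $k=0$, and $M\ge\max(2,ch^{-1/2})$ if $k\ge1$. Let $\psi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. With $x'$ the orthogonal projection of $x$ onto $\{\xi=0\}$, define
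$$G_i=\big\{x:\ 0<\xi(x)\le h\,\psi(|x'-o_i|/\sqrt h)\big\},\qquad A_0^+=E\cup G_1\cup\dots\cup G_M.$$
Let $\nu$ have density $|\xi|^{b-p}$ on $A_0^+$ and density $1$ on the other pieces. For a small fixed $\eta$, let $P_0$ be the normalization of $\mu+\eta\nu$, and put $P_i=P_0(\cdot\mid G_i^c)$. All bumps have the same mass
$$\pi=P_0(G_i)\asymp h^{b-p}\,h^{(p+1)/2}=h^\beta.$$

These laws lie in one class $\mathscr C(K)$ for all small $h$:

- The densities are uniformly bounded.
- Near the disc, the boundaries are graphs with uniformly bounded first and second derivatives. Elsewhere they are fixed. This gives (B1).
- For $x$ in the support and $\varepsilon\le r$, the ball $B(x,\varepsilon)$ contains a ball of radius $\varepsilon/2$ lying in the support. The integral of $|\xi|^{b-p}$ over any ball of that radius is at least $c\varepsilon^b$. This gives (B2).
- Lemma 5(b), with $\Omega=O_+\cup O_-$ and $N$ disjoint from $\bar B(z_{1/2},3)$, gives (B3). It also shows that no part of the probe is trimmed.

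We claim that
$$W_k(T(P_0),T(P_i))\ge h/4\qquad(1\le i\le M). \tag{A.8}$$
Let $2-h<t<2$. If $k=0$, the two clusters are connected under $P_0$ and disconnected under $P_1$, which proves the claim.

Suppose that $k\ge1$. Let $\mathcal K=\mathbb{VR}_t(A_0^+\cup A_0^-)$, and let $\mathcal K_0$ be the union of the two full simplices on $A_0^+$ and $A_0^-$. Call an edge between these sets a *cross edge*. Two cross edges with a common vertex span a triangle, and every triangle outside $\mathcal K_0$ arises in this way. Hence $H_1(\mathcal K,\mathcal K_0)$ has a basis indexed by the classes of cross edges under the equivalence relation generated by sharing a vertex. By the exact sequence of the pair, $H_1(\mathcal K)$ is the subspace on which the coordinates sum to zero.

If $(x,y)\in A_0^+\times A_0^-$ is a cross edge, then $\xi(x)>2-t>0$, so $x$ belongs to some $G_i$. The component of $x-y$ orthogonal to $v_0$ has length at most $\sqrt{4-(2-h)^2}\le2\sqrt h$. Hence $|y'-o_i|\le3\sqrt h$, and edges from different bumps are never equivalent.

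The cross edges from one bump form a nonempty path-connected subset of $A_0^+\times A_0^-$. Indeed, first move $y$ along a segment to the foot of the perpendicular from $x$ to the flat face of $A_0^-$. Then move $x$ at constant height to the axis of the bump and up to its tip, with the foot following it. Sufficiently close cross edges $(x,y)$ and $(\tilde x,\tilde y)$ are equivalent through $(x,\tilde y)$. Thus each bump gives exactly one class.

Throughout $2-h<t<2$, the group $H_1(\mathcal K)$ therefore has dimension $M-1$ under $P_0$, and the inclusions induce isomorphisms. Under $P_i$ it has dimension $M-2$. Now (A.7) and the rank criterion give (A.8).

**Step 5: The boundary and outlier terms.** Choose $h=(c(m+1)/n)^{1/\beta}$, with $c$ so small that Step 4 applies and $n\pi\le(m+1)/2$. Under $P_0$, replace the observations in $G_1$ by independent draws from $P_1$ whenever there are at most $m$ of them. By Markov's inequality, this happens with probability at least $1/2$. Replacing them always would produce an exact sample from $P_1$. So the altered data are within total variation distance $1/2$ of $P_1^{\otimes n}$. By (A.8), the minimax risk is at least $c((m+1)/n)^{1/\beta}$ for every $k$.

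For $k\ge1$, we use the idea of omitting one of many regions, as in Balakrishnan et al. (2013). The likelihood ratio of $P_i^{\otimes n}$ with respect to $P_0^{\otimes n}$ is
$$Z_i=(1-\pi)^{-n}\,\mathbf 1\{\text{no observation lies in }G_i\}.$$
Under $P_0$, we have $\mathbb EZ_i^2=(1-\pi)^{-n}$, and $\mathbb EZ_iZ_{i'}=\big((1-2\pi)/(1-\pi)^2\big)^n\le1$ for $i\ne i'$. The $\chi^2$-divergence of the mixture is thus at most
$$M^{-1}(1-\pi)^{-n}\le Ch^{1/2}e^{Cnh^\beta}.$$
This tends to zero for $h=(c\log n/n)^{1/\beta}$ with small $c$. Hence the risk is at least $c(\log n/n)^{1/\beta}$ for large $n$. Bounded values of $n$ are covered by the preceding paragraph.

Taking the largest of the three lower bounds completes the proof of Theorem 2. $\square$

### A.5 Proof of Theorem 3(b)

Let $P$ have density proportional to $\big||x|-r_0\big|^{b-p}$ on the unit ball. By continuity, we can choose $r_0\in(0,1)$ to be the median of $|X_1|$. The function $D$ is radial and strictly increasing in $|x|$. Thus $T=\{r_2\le|x|\le r_1\}$ with $r_2<r_0<r_1$. Conditions (B1) and (B2) hold, and Lemma 5(b) gives (B3). So $P\in\mathscr C(K)$ for large $K$.

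We first show that $\dim H_k(\mathbb{VR}_t(T))\le1$ for small $t$. The nearest-point projections onto $\bar B(0,\tau)$, $r_2\le\tau\le r_1$, are $1$-Lipschitz and map $T$ into itself. On any finite subcomplex, projections with nearby values of $\tau$ are contiguous. Hence every cycle is homologous to a cycle on the inner sphere, which is a point if $r_2=0$. At small scales, the Rips complex of a closed Riemannian manifold has the homotopy type of the manifold (Hausmann, 1995). This applies here because chordal distance on a sphere is an increasing function of geodesic distance.

Let $\varepsilon=(c_0\log n/n)^{1/b}$. Choose $M\asymp1/\varepsilon$ disjoint balls of radius $5\varepsilon$, called cells, centred on $\{|x|=r_0\}$. At the centre of each, place a probe of full balls with $j=k$, scaled by $\varepsilon$. Arrange the copies to be rotations of one another about the origin. Call a cell *good* if each ball of its probe contains an observation and the remainder of the cell contains none.

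Each remainder has the same mass $\pi\le C\varepsilon^b$, and each small ball has mass at least $c\varepsilon^b$. The number of empty remainders has mean $\mu_n=M(1-\pi)^n$, which tends to infinity if $c_0$ is small. Its variance is at most $\mu_n$, because the indicators are negatively correlated. The expected number of cells with an empty remainder and an empty small ball is at most
$$(2k+2)\,\mu_n\,e^{-cn\varepsilon^b}=o(\mu_n).$$
So with probability tending to one there are at least two good cells. By Lemma 1, with probability tending to one all observations in the cells are retained.

For $(2-3\rho)\varepsilon<t<(2-2\rho)\varepsilon$, the observations in a good cell are isolated from all others. By (A.7), they carry a nonzero $k$-dimensional class throughout this interval. The rank criterion gives $W_k(\mathbb X_n^{\alpha_1,\alpha_2},T)\ge\rho\varepsilon/4$. $\square$

### A.6 Proof of Proposition 1

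We treat $i=1$; for $i=2$, reverse the inequalities. Write $q=q_1$ and $u=u_1$, and let $N$ count the retained observations with $D>q$. Use Lemma 6 with $\theta=\tau/\sqrt n$, where $\tau$ is a large constant.

The bound (A.1) uses only the covering numbers of $S$, so it holds uniformly for the laws $P_{\pm\theta}$. Combine it with (A.5) and Chebyshev's inequality. For large $n$, under either law, the following statements hold together with probability at least $1/2$:

- $\sup_S|\hat D-D|\le2\lambda\theta$;
- the empirical frequencies of $\{D\le q\}$ and $\{D\le q-4\lambda\theta\}$ are within $\theta/4$ of their probabilities;
- $\hat q_2<q-2\lambda\theta$.

For the last statement, note that $F(t)>1/2$ for some fixed $t<q$.

Under $P_{-\theta}$, these statements and (A.5) give at least $n(u+\theta/4)\ge n_1$ observations with $D\le q-4\lambda\theta$. Hence $\hat q_1\le q-2\lambda\theta$ and $N=0$.

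Under $P_\theta$, at most $n(u-\theta/4)$ observations have $D\le q$, whereas at least $nu$ have $\hat D\le\hat q_1$. The lower threshold removes no observation with $D>q$. Hence $N\ge\tau\sqrt n/4$.

For any event $G$, the Cauchy–Schwarz inequality gives
$$P_{\pm\theta}^{\otimes n}(G)^2\le P^{\otimes n}(G)\exp\Big(\tau^2\int g^2dP\Big).$$
So under $P$, both $\{N=0\}$ and $\{N\ge\tau\sqrt n/4\}$ have probability at least some $c_1>0$.

Let $N'$ count the points with $D>q$ in an independent collection, and suppose that $\Pr(N\ne N')\le c_1/2$. By independence,
$$c_1/2\le\Pr(N'=0)\le e^{-\mathbb EN'},$$
so $\mathbb EN'\le\log(2/c_1)$. On the other hand, $\Pr(N'\ge\tau\sqrt n/4)\ge c_1/2$ gives $\mathbb EN'\ge c_1\tau\sqrt n/8$. This is impossible for large $n$. $\square$
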